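\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,semicolon]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\NOR}{\operatorname{NOR}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\step}[2]{\medskip\noindent\fbox{\textbf{step #1.}}\ \ \emph{#2}}

\title{Flat Minima on Noisy Labels Need Many Neurons:\\
A Square-root Law for Per-example SAM, Attained by Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
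\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) can select a flat minimum only if the model has one.
Shin et al.\ proposed that overparameterization supplies such minima, and observed that wide sparse networks gain more from SAM than small dense ones with equally many parameters.
We determine, up to logarithmic factors, how flat a network of a given size can be on noisy binary labels.
Flatness is measured by the relative radius $\gamma$: the size of the worst-case per-example weight perturbation that the fit withstands, divided by the norm of the weights.
First, any feedforward network with $N$ neurons and untied weights that fits $n$ examples below the noise level in this sense has $\gamma=\tO(\sqrt{N/n})$, whatever its depth, wiring and activation.
Next, this law is tight.
For distinct binary inputs of polylogarithmic dimension, a large enough weight scale, and every $N$ from $\tO(\sqrt n)$ to $n$, a sparse ReLU network with only $\tO(n)$ parameters fits every labeling with $\gamma=\tOm(\sqrt{N/n})$.
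Random pruning attains the end point $\gamma=\tOm(1)$, which fully connected ReLU networks of any size miss by a power of $n$ on random labels.
Finally, we prove a matching generalization bound and give a learning problem on which the useful range of $\gamma$ moves as $\sqrt N$.
These results describe the minima of the SAM objective, and not the dynamics that search for them.
\end{abstract}

\section{Introduction}

The idea that flat minima are simple, and therefore generalize, goes back at least to \citet{hs}.
SAM \citep{foret} turns it into a training objective by asking for a small loss throughout a ball in parameter space.
Whether this request can be met depends on the model.

\citet{shin} argued that the deciding factor is overparameterization, which would enlarge the solution space until it contains flat solutions.
In their experiments, the gain of SAM over SGD and the best perturbation radius both tend to grow with model size.
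They also found that the parameter count is not the whole story: at a fixed count, the gain tends to grow as the network is made wider and sparser.

This leaves a basic question open.
\emph{How much overparameterization does a flat minimum require, and of what kind?}
We answer it for the task of fitting noisy labels, the usual test of capacity.
The resource that limits flatness turns out to be the number of neurons.
About $\sqrt n$ neurons suffice to fit $n$ labels \citep{yun}, but a fit that survives per-example perturbations comparable to the weights themselves needs about $n$.
Between these two sizes the best relative radius follows a square-root law, and it can be reached without adding parameters.

Our contributions are as follows.
The constructions use ReLU networks, distinct binary inputs of polylogarithmic dimension, and a large enough weight scale.

\begin{description}
\item[Section \ref{sec:law}.]
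Fitting $n$ examples below the noise level at per-example relative radius $\gamma$ requires $\tOm(\gamma^2n)$ neurons, for any depth, wiring and activation.
Sparse networks with $\tO(n)$ parameters match this bound for all $\gamma$ from $n^{-1/4}$ to $\tOm(1)$.
\item[Section \ref{sec:why}.]
We explain the construction, which is the main technical step.
It is a lookup table of nearly linear size that corrects adversarial faults while it is being read.
\item[Section \ref{sec:further}.]
Random pruning to $\tO(n)$ parameters attains $\gamma=\tOm(1)$.
On random labels, the same network before pruning is limited to $\tO(n^{-1/4})$.
\item[Section \ref{sec:gen}.]
For every fixed architecture with a continuous activation, we prove a generalization bound with the same dependence on $N$ and $\gamma$.
On a learning problem with a random target, the radii at which overfitting is possible, generalization is guaranteed, and fitting is impossible all scale as $\sqrt N$.
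\item[Overall.]
On noisy labels, very flat minima require many more neurons than interpolation does, and sparse overparameterization provides them at the optimal rate.
\end{description}

\section{Background}\label{sec:background}

A network is a directed acyclic graph with $d$ input nodes and $N$ neurons, listed in topological order.
Neuron $j$ receives the vector $a_j(\theta;x)\in\R^{k_j}$ of the values of its in-neighbors, with a constant $1$ appended for the bias.
It has its own parameters $\theta_j\in\R^{k_j}$, pre-activation $z_j=\langle\theta_j,a_j\rangle$ and value $\sigma(z_j)$, where $\sigma$ is a measurable activation.
The output is $f_\theta(x)=z_N$, and the number of parameters is $P=\sum_jk_j$.
A pruned connection is not a parameter, so it is neither trained nor perturbed.

\begin{definition}(SAM error and relative radius)
For examples $(x_i,y_i)\in\R^d\times\{\pm1\}$ and $\rho>0$, let
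\begin{equation}\label{eq:err}
\err_\rho(\theta)=\frac1n\sum_{i=1}^n\ \max_{\|\epsilon\|_2\le\rho}\mathbf 1\big[y_if_{\theta+\epsilon}(x_i)\le0\big].
\end{equation}
The \emph{relative radius} is $\gamma=\rho/\|\theta\|_2$.
If the examples are partitioned into batches of size at most $B$, and one maximizing $\epsilon$ is chosen per batch, we write $\err_{\rho,B}$.
Thus $\err_{\rho,B}\le\err_{\rho,1}=\err_\rho$.
\end{definition}

Equation (\ref{eq:err}) is the SAM objective with batch size one \citep{foret,af} for the zero-one loss.
The logistic version is at least $\log 2$ times as large.
We divide by $\|\theta\|$ because a homogeneous classifier reaches any absolute radius by scaling up its weights.
In training, weight decay controls this scale.
We write $\tO,\tOm,\widetilde\Theta$ to hide powers of $\log(nNd)$, and $C,C'$ for absolute constants that may differ between statements.

The closest earlier result is the all-layer margin bound of \citet{weima}.
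For layered, fully connected networks their margin is essentially our per-example radius.
Their bound scales with the square root of the width, so for equal-width networks of this kind it already gives our upper bound up to depth and logarithmic factors.
However, their margin lets a neuron move in proportion to the whole preceding layer, which amounts to perturbing pruned weights too.
It therefore does not control the radius of a sparse network.
The PAC-Bayes bound of \citet{foret} applies to any wiring, but it scales with $P$ rather than $N$.
For flatness measured by the Hessian trace, \citet{wen} show that flattest two-layer networks can memorize.

The form of our statement is borrowed from the laws of robustness, which concern perturbations of the \emph{input} \citep{bln,bs,noprune,shmalo}.
Our construction is related to computation under adversarial faults \citep{gal}, where \citet{anshu} recently showed how to protect general circuits against an almost linear number of errors per step.
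We need only one special computation, and we may protect a few gates, but we need polylogarithmic losses in size and tolerance at the same time.
Empirically, the value of width at a fixed parameter count was documented by \citet{golubeva}, and \citet{ueno} adjust the radius of SAM to the level of sparsity.

\section{Key result: attainable flatness grows as the square root of the number of neurons}\label{sec:law}

\subsection{Flat minima need many neurons}

\begin{definition}(Noise level)
The data have \emph{noise level} $\kappa$ if the $n$ examples are independent and every fixed classifier has expected training error at least $\kappa$.
\end{definition}

This covers i.i.d.\ data with Bayes error $\kappa$.
It also covers fixed inputs with uniformly random labels, for which $\kappa=1/2$.

\begin{theorem}\label{thm:law}
Fix an activation $\sigma$, a radius $\rho>0$, and positive integers $N,P,B$.
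Let the data have noise level $\kappa$, and let $0<\delta\le\kappa$.
With probability at least $1-e^{-\delta^2n/4}$, every network with at most $N$ neurons and $P$ parameters satisfies
\[
\err_{\rho,B}(\theta)\le\kappa-\delta
\quad\Longrightarrow\quad
\frac{\rho}{\|\theta\|}\le C\sqrt{\frac{\min\{BN,P\}\,\log(2nNd)}{\delta^3\,n}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:law}.
It assumes no smoothness, no bound on the weights or depth, and nothing about the input distribution.
The wiring may depend on the data, so every pruning method is covered.

\subsection{Sparse networks attain the bound}

\begin{theorem}\label{thm:sparse}
Let $n,d\ge2$ and $\sqrt n\le m\le n\le2^d$.
There is a random layered ReLU architecture, whose distribution depends only on $(n,d,m)$, with at most
\[
d^Cm\ \text{neurons},\qquad d^Cn\ \text{parameters},\qquad d^C\ \text{layers},
\]
and with the following property.
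For any distinct $x_1,\dots,x_n\in\{\pm1\}^d$, with probability at least $1-4^{-d}$, for every labeling and every $\rho\ge\sqrt m$ there is $\theta$ such that
\[
\err_\rho(\theta)=0
\qquad\text{and}\qquad
\frac{\rho}{\|\theta\|}\ge d^{-C}\sqrt{\frac mn}.
\]
\end{theorem}

The proof is in Appendix \ref{app:sparse}.
It gives $y_if_{\theta+\epsilon}(x_i)\ge\rho$ on the whole ball, so the logistic SAM objective is at most $e^{-\rho}$ as well.
Taking $m=N/d^C$ and comparing with Theorem \ref{thm:law} yields the law.

\begin{corollary}\label{cor:law}(Square-root law)
Give uniformly random labels to $n$ distinct points of $\{\pm1\}^d$, where $d\le(\log n)^{O(1)}$.
Fix $\rho\ge\sqrt n$ and $d^C\sqrt n\le N\le n$.
With probability $1-e^{-\Omega(n)}$,
\[
\sup\Big\{\frac{\rho}{\|\theta\|}:\ \text{ReLU networks with at most $N$ neurons and }\err_\rho(\theta)=0\Big\}
=\widetilde\Theta\Big(\sqrt{\frac Nn}\Big),
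\]
and $\tO(n)$ parameters suffice to reach this order.
\end{corollary}

The same order holds with high probability for uniformly random binary inputs of any dimension between $3\log_2n$ and $n^{O(1)}$.
Their first $\lceil3\log_2n\rceil$ coordinates distinguish them with probability at least $1-1/n$, and a sparse network can ignore the rest.

\section{Understanding why sparse overparameterization creates flat minima}\label{sec:why}

\subsection{One example probes one direction per neuron}

On a given input, a change of $\theta_j$ matters only through its inner product with $a_j$.
Independent errors of size $s$ in all $P$ parameters therefore act like a perturbation of norm $s\sqrt N$, rather than $s\sqrt P$.
A network that withstands radius $\rho$ can be rounded at scale $s\approx\rho/\sqrt N$, after which about $\|\theta\|^2/s^2=N/\gamma^2$ parameters remain nonzero.
These must still describe $n$ noisy labels, which gives Theorem \ref{thm:law}.

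\subsection{Additional neurons can correct errors}

The converse is harder, because a weight that stores one label can be flipped at a cost of about $\|\theta\|/\sqrt n$.
The labels must be stored in an error-correcting code.
But the decoder is part of the network, and the adversary perturbs it too, knowing which label will be requested.

We use a nested code, in which the encoding of a table consists of the encodings of its two halves and a few parity checks.
The network repairs most errors, selects the half named by one address bit, and repeats.
Selection roughly doubles the fraction of errors, and repair more than makes up for this.
As the stages shrink, their weights grow, so that each stage takes about the same share of $\|\theta\|^2$.
The adversary can then damage only a small fraction of each large stage, and no part of the last ones.

A damaged ReLU neuron can output an enormous value.
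We contain this by giving the decoding neurons only negative incoming weights, so that a large input can at worst switch them off.
Finally, a neuron with $K$ inputs can store $K$ encoded bits at $K$ times the squared norm.
This gives $N\approx n/K$ and $\gamma^2\approx1/K$, which traces out the whole law.

\section{Further merits and caveats of sparse overparameterization}\label{sec:further}

\paragraph{Random pruning suffices at the sparse end.}
The wiring in Theorem \ref{thm:sparse} is designed for the task.
At the end point $N\approx n$ it can be replaced by a random mask, one of the two pruning methods tested by \citet{shin}.

\begin{theorem}\label{thm:random}
Let $n,d\ge2$, and let $x_1,\dots,x_n\in\{\pm1\}^d$ be distinct.
Put $k=d^{C}$ and $m=k^2n$.
There is a depth $L\le d^{C'}$, depending only on $n$ and $d$, for which the following holds.
Start from the fully connected ReLU network of width $m$ and depth $L$.
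Keep the first layer and all biases, and keep each other weight independently with probability $k/m$.
With probability at least $1-1/d$, the pruned network has at most $d^{C'}n$ parameters, and for every labeling and every $\rho\ge\sqrt n$ it admits $\theta$ with
\[
\err_\rho(\theta)=0\qquad\text{and}\qquad \rho/\|\theta\|\ge d^{-C'} .
\]
\end{theorem}

The proof, in Appendix \ref{app:random}, routes our circuit through the mask at random.
Some routes collide, and the circuit corrects these collisions like any other faults.

\paragraph{Width without sparsity does not suffice.}
For comparison, we record what happens without pruning.
Adding Maurey's sampling argument \citep{pisier} to the proof of Theorem \ref{thm:law} gives the following bound, proved in Appendix \ref{app:dense}.

\begin{proposition}\label{prop:dense}
Fix $\rho>0$ and $L\ge1$, let the data have noise level $\kappa$, and let $0<\delta\le\kappa$.
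With probability at least $1-e^{-\delta^2n/4}$, every layered, fully connected ReLU network with at most $L$ layers, arbitrary widths, and $\err_\rho(\theta)\le\kappa-\delta$ satisfies
\[
\frac{\rho}{\|\theta\|}\le C\Big(\frac{L\log(2nd)}{\delta^4n}\Big)^{1/4}.
\]
\end{proposition}

Hence, for random labels and polylogarithmic $d$, the pruning in Theorem \ref{thm:random} raises the best relative radius from $\tO(n^{-1/4})$ to $\tOm(1)$.
Depth cannot close this gap.
If $\err_\rho(\theta)=0$ and both labels occur, then each layer has norm greater than $\rho$, since erasing it makes $f_\theta$ constant.
So the depth is below $\gamma^{-2}$, and the proposition with $L=\lceil n^{1/3}\rceil$ gives $\gamma=\tO(n^{-1/6})$ at every depth.

\paragraph{Flat minima of sparse networks can be pure memorization.}
Theorems \ref{thm:sparse} and \ref{thm:random} hold for every labeling.
A relative radius that rules out fitting noise in a small dense model may therefore permit it in a wide sparse model with as many parameters.
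The next section shows how the radius should be adjusted.

\section{Other effects of overparameterization: Generalization and the choice of radius}\label{sec:gen}

For an architecture fixed before the data are seen, the law extends to a bound on the test error of the network itself.

\begin{theorem}\label{thm:gen}
Fix an architecture with $N$ neurons, a continuous activation, and $\rho>0$.
Put $\nu=N+d+1$.
With probability at least $1-\zeta$ over $n\ge8$ i.i.d.\ examples, every $\theta$ satisfies
\[
\Pr\big[yf_\theta(x)\le0\big]\le\err_\rho(\theta)
+C\sqrt{\frac{\nu\log(\nu n)\,\|\theta\|^2/\rho^2+\log(n/\zeta)}{n}} .
\]
\end{theorem}

The proof is in Appendix \ref{app:gen}.
Thus $\tO(N/\gamma^2)$ examples suffice when $d\le N$.
Theorem \ref{thm:sparse}, applied to random labels, shows that this order cannot be improved in the range it covers.
Together the theorems locate the useful radii in a concrete problem.

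\begin{corollary}\label{cor:window}
Let $d=\lceil3\log_2n\rceil$, $\rho\ge\sqrt n$ and $\sqrt n\le m\le Q\le n$, where $Q$ is a power of two.
Draw $n$ uniform inputs from $\{\pm1\}^d$, and label them by a uniformly random function of the first $\log_2Q$ coordinates.
There is a random ReLU architecture, independent of the target and the sample, with $\tO(m)$ neurons and $\tO(n)$ parameters, such that with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] some $\theta$ with $\err_\rho(\theta)=0$ has relative radius $\tOm(\sqrt{m/n})$ and test error at least $1/2-o(1)$;
\item[(ii)] for a value $\gamma^\star=\widetilde\Theta(\sqrt{m/Q})$, there exist $\theta$ with $\err_\rho(\theta)=0$ and relative radius at least $\gamma^\star$, and all of them have test error $\tO(\sqrt{Q/n})$;
\item[(iii)] every $\theta$ with $\err_\rho(\theta)=0$ has relative radius $\tO(\sqrt{m/Q})$.
\end{enumerate}
\end{corollary}

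The proof is in Appendix \ref{app:window}.
The task, the sample size and the parameter budget stay the same as $m$ varies, yet all three radii scale as $\sqrt m$.
This agrees in direction with the growth of the best radius with model size reported by \citet{shin}.
It also gives a mechanism for their observation that the best radius can differ between networks with the same parameter count.

\section{Conclusion}

We have shown that the best per-example relative radius at which $N$ neurons can fit $n$ random labels on low-dimensional binary inputs is $\widetilde\Theta(\sqrt{N/n})$, for $N$ between $\tO(\sqrt n)$ and $n$ (Sections \ref{sec:law} and \ref{sec:why}).
Random pruning reaches the top of this range, whereas fully connected ReLU networks do not (Section \ref{sec:further}).
The same quantity governs generalization (Section \ref{sec:gen}).
Several questions remain.

\paragraph{Training dynamics}
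We do not show that the SAM iteration finds these minima, or that its accuracy gain over SGD grows with size.
Our results concern the premise of that explanation, namely which flat minima exist.

\paragraph{Other masks and batch sizes}
We treat random masks only at polylogarithmic fan-in, and we do not treat shared weights.
The constructions hold for every batch size, but for large batches they match Theorem \ref{thm:law} only at $N\approx n$.

\paragraph{Practical scale}
The constants and powers of $d$ in the constructions are large.
The results identify exponents in $n$ and $N$, and are not numerical predictions for current models.

\begin{thebibliography}{99}
\bibitem[Andriushchenko and Flammarion(2022)]{af} M.~Andriushchenko and N.~Flammarion. Towards understanding sharpness-aware minimization. \emph{ICML}, 2022.
\bibitem[Anshu et~al.(2026)]{anshu} A.~Anshu, N.~P.~Breuckmann, L.~Golowich, Q.~T.~Nguyen, and U.~Vazirani. Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860, 2026.
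\bibitem[Arora et~al.(2018)]{arora} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}, 2018.
\bibitem[Bubeck et~al.(2021)]{bln} S.~Bubeck, Y.~Li, and D.~Nagaraj. A law of robustness for two-layers neural networks. \emph{COLT}, 2021.
\bibitem[Bubeck and Sellke(2021)]{bs} S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem[Foret et~al.(2021)]{foret} P.~Foret, A.~Kleiner, H.~Mobahi, and B.~Neyshabur. Sharpness-aware minimization for efficiently improving generalization. \emph{ICLR}, 2021.
\bibitem[G\'al and Szegedy(1995)]{gal} A.~G\'al and M.~Szegedy. Fault tolerant circuits and probabilistically checkable proofs. \emph{Structure in Complexity Theory}, 1995.
\bibitem[Goldberg and Jerrum(1995)]{gj} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.
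\bibitem[Golubeva et~al.(2021)]{golubeva} A.~Golubeva, B.~Neyshabur, and G.~Gur-Ari. Are wider nets better given the same number of parameters? \emph{ICLR}, 2021.
\bibitem[Hochreiter and Schmidhuber(1997)]{hs} S.~Hochreiter and J.~Schmidhuber. Flat minima. \emph{Neural Computation}, 9(1), 1997.
\bibitem[Kumar et~al.(2024)]{noprune} T.~Kumar, K.~Luo, and M.~Sellke. No free prune: Information-theoretic barriers to pruning at initialization. \emph{ICML}, 2024.
\bibitem[Kumar and Mon(2024)]{km} V.~M.~Kumar and G.~Mon. Relaxed local correctability from local testing. \emph{STOC}, 2024.
\bibitem[Maurer(2004)]{maurer} A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
\bibitem[Pisier(1981)]{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'analyse fonctionnelle}, 1980--1981.
\bibitem[Shin et~al.(2023)]{shin} S.~Shin, D.~Lee, M.~Andriushchenko, and N.~Lee. Critical influence of overparameterization on sharpness-aware minimization. arXiv:2311.17539, 2023.
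\bibitem[Shmalo(2026)]{shmalo} Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
\bibitem[Spielman(1996)]{spielman} D.~Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.
\bibitem[Ueno et~al.(2026)]{ueno} S.~Ueno, Y.~Hayashi, and K.~Kato. Sparsity-adaptive sharpness-aware minimization. arXiv:2609.14274, 2026.
\bibitem[Warren(1968)]{warren} H.~E.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133, 1968.
\bibitem[Wei and Ma(2020)]{weima} C.~Wei and T.~Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.
\bibitem[Wen et~al.(2023)]{wen} K.~Wen, Z.~Li, and T.~Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. \emph{NeurIPS}, 2023.
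\bibitem[Yun et~al.(2019)]{yun} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. \emph{NeurIPS}, 2019.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

The proof is a compression argument in the style of \citet{arora}.
We begin with three lemmas.
The first is a neuron-wise form of the simulation argument of \citet{weima}.

\begin{lemma}\label{lem:proj}
Let $\theta,\theta'$ be parameters of the same architecture, and let $X$ be a set of inputs.
Let $\epsilon_j$ be the orthogonal projection of $\theta'_j-\theta_j$ onto $\operatorname{span}\{a_j(\theta';x):x\in X\}$.
Then $f_{\theta+\epsilon}=f_{\theta'}$ on $X$.
\end{lemma}

\begin{proof}
For $x\in X$ we have $\langle\theta_j+\epsilon_j,a_j(\theta';x)\rangle=\langle\theta'_j,a_j(\theta';x)\rangle$.
By induction on $j$, the two networks have the same pre-activations.
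\end{proof}

\begin{lemma}\label{lem:round}
For $w\in\R$ and $s>0$, there is a random variable $[w]_s\in s\Z$ with mean $w$, variance at most $s^2$, and $\Pr([w]_s\ne0)\le2w^2/s^2$.
\end{lemma}

\begin{proof}
If $w=0$ or $|w|\ge s$, round without bias to the nearest multiples of $s$.
Otherwise let $t=\lfloor s/|w|\rfloor\ge s/(2|w|)$.
Take the value $\operatorname{sign}(w)ts$ with probability $|w|/(ts)\le2w^2/s^2$, and $0$ otherwise.
The second moment is $|w|ts\le s^2$.
\end{proof}

Let $\mathcal H(N,J,\Lambda,s)$ be the set of functions computed by networks with at most $N$ neurons and at most $J$ nonzero parameters, all in $s\Z\cap[-s\Lambda,s\Lambda]$.
Each such network embeds in the complete acyclic architecture on $N$ neurons, which has at most $M=N(N+d+1)$ parameters.
Hence
\begin{equation}\label{eq:count}
\log|\mathcal H(N,J,\Lambda,s)|\le J\log(2M\Lambda+1).
\end{equation}

\begin{lemma}\label{lem:finite}
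Let $\mathcal H$ be a fixed class with $\log|\mathcal H|\le\delta^2n/4$.
With probability at least $1-e^{-\delta^2n/4}$, no member of $\mathcal H$ has training error at most $\kappa-\delta/2$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, each member has such an error with probability at most $e^{-\delta^2n/2}$.
Take a union bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For a large constant $C$, put
\[
D=\min\{BN,P\},\quad
\gamma_0^2=\frac{C^2D\log(2nNd)}{\delta^3n},\quad
s^2=\frac{\delta\rho^2}{8D},\quad
J=\frac{64D}{\delta\gamma_0^2}=\frac{64\,\delta^2n}{C^2\log(2nNd)},
\]
and $\Lambda=2\sqrt{n+M}$.
Then $J\le n$, and by (\ref{eq:count}) the class $\mathcal H=\mathcal H(N,J,\Lambda,s)$ satisfies the hypothesis of Lemma \ref{lem:finite}.
It suffices to show that any $\theta$ with $\err_{\rho,B}(\theta)\le\kappa-\delta$ and $\|\theta\|\le\rho/\gamma_0$ yields a member of $\mathcal H$ with training error at most $\kappa-\delta/2$.

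Round the parameters of $\theta$ independently by Lemma \ref{lem:round}, and call the result $\theta'$.
For each batch, let $\epsilon$ be given by Lemma \ref{lem:proj}.
The subspace used at neuron $j$ has dimension at most $\min\{B,k_j\}$.
It depends only on earlier neurons, so it is independent of $\theta'_j-\theta_j$.
The latter vector has mean zero and covariance at most $s^2I$.
Therefore
\[
\E\|\epsilon\|^2\le s^2\sum_j\min\{B,k_j\}\le s^2D=\delta\rho^2/8,
\]
and $\Pr(\|\epsilon\|>\rho)\le\delta/8$.
Also, the expected number of nonzero entries of $\theta'$ is at most $2\|\theta\|^2/s^2\le J/4$, and $\E\|\theta'/s\|^2\le n+M$.
By Markov's inequality, each of the following fails with probability at most $1/4$:
\begin{itemize}
\item at most $\delta n/2$ examples lie in batches with $\|\epsilon\|>\rho$;
\item $\theta'$ has at most $J$ nonzero entries;
\item $\|\theta'\|\le s\Lambda$.
\end{itemize}
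Fix an outcome in which all three hold.
Then $f_{\theta'}\in\mathcal H$, and its training error is at most $\err_{\rho,B}(\theta)+\delta/2\le\kappa-\delta/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:sparse}}\label{app:sparse}

We build a fault-tolerant circuit and then simulate it with ReLU neurons.
Throughout, $2\le n\le2^d$, $d\ge2$, and $\poly(d)$ denotes a quantity at most $d^c$ for an absolute constant $c$.

\subsection{Notation and setup}

A \emph{circuit} is layered, and its wires join consecutive layers.
Given an input $x\in\{\pm1\}^d$ and a set $F$ of faulty gates, each gate takes a value in $\{0,1,*\}$.
Gates in $F$ take the value $*$.
The others follow these rules.
\begin{itemize}
\item A \emph{source} lies in layer $1$. It is a constant, or the indicator that a given coordinate of $x$ has a given sign.
\item A \emph{NOR gate} has at least one input. Its value is $0$ if some input is $1$, it is $1$ if all inputs are $0$, and it is $*$ otherwise.
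\item A \emph{selector} stores one bit for each input wire. If one input is $1$ and all others are $0$, its value is the bit stored for that wire. Otherwise its value is $*$.
\end{itemize}
By induction over the layers, a value other than $*$ equals the value of the gate without faults.
Each gate $g$ will have an \emph{importance} $\mu_g\in(0,1]$, and we write $\mu(F)=\sum_{g\in F}\mu_g$.

We carry a Boolean value on two gates, called \emph{rails}, which hold the bit and its complement.
The value is \emph{known} if neither rail is $*$.
Negation swaps the rails.
The identities
\[
a\vee b=\NOR(\NOR(a,b)),\qquad a\wedge b=\NOR(\NOR(a),\NOR(b)),\qquad a=\NOR(\NOR(a))
\]
implement OR, AND and copying in two layers each.
Any Boolean circuit of size $\poly(d)$ thus becomes a \emph{module} of $\poly(d)$ gates, with inputs and outputs in odd layers.
If a module has no faulty gate, then every quantity it computes from known values is known.

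We compute majorities of odd arity by monotone circuits of quadratic size, using the usual recursion for threshold functions.
Under the rules above, a monotone circuit outputs $1$ if it does so after every $*$ is replaced by $0$, and it outputs $0$ if it does so after every $*$ is replaced by $1$.
This follows by induction over its AND and OR gates.
Applying it to both rails shows that \emph{a fault-free majority is known whenever more than half of its inputs are known and equal}.

\subsection{A repair step}

The next lemma is a high-rate version of the error-reduction codes of \citet{spielman}.
Put
\[
q=6\cdot73\,d,\qquad\beta=2^{-79}q^{-2},\qquad\alpha=\beta/8 .
\]

\begin{lemma}\label{lem:repair}
For each $M\ge q$ there are $73$ partitions of $[M]$, each into $\lceil M/q\rceil$ blocks of size at most $q$, with the following property.
Mark a total of $r\le\beta M/2$ positions and blocks.
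Call a position $v$ \emph{lost} if more than half of its $73$ blocks are marked or contain a marked position other than $v$.
Then at most $r/8$ positions are lost.
\end{lemma}

\begin{proof}
Apply $73$ independent random permutations to a fixed partition.
Let $S$ have size $s\le\beta M$, and reveal the $73s$ placements of its elements one at a time.
Each lands in a block that $S$ already meets with conditional probability at most $sq/(M-s)\le2sq/M$.
So the probability that some set of size $s$ has at least $2s$ such repeats is at most
\[
(eM/s)^s\,2^{73s}(2sq/M)^{2s}\le(4e\cdot2^{73}q^2\beta)^s<4^{-s}.
\]
The sum over $s\ge1$ is less than $1$.
Fix partitions in which every $S$ with $|S|\le\beta M$ has at most $2|S|$ repeats.
A block with $c\ge2$ elements of $S$ accounts for $c-1\ge c/2$ repeats.
Hence at most $4|S|$ pairs (element of $S$, block containing it) involve a block with two or more elements of $S$.

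If $r=0$, no position is lost.
Otherwise suppose that more than $r/8$ are lost, and choose a set $Y$ of lost positions with $r/8<|Y|\le r$.
Let there be $r_1$ marked positions and $r_2$ marked blocks, and let $S$ be the union of $Y$ and the marked positions.
Then $|S|\le2r\le\beta M$.
At least $73|Y|/2$ pairs $(v,\text{block})$ witness that the positions $v\in Y$ are lost.
In each pair, either the block contains two elements of $S$, or it is marked and $v$ is its only element of $S$.
Thus
\[
73|Y|/2\le4(|Y|+r_1)+r_2\le4|Y|+4r .
\]
This gives $|Y|\le8r/65<r/8$, a contradiction.
\end{proof}

\subsection{A fault-tolerant lookup table}

\begin{lemma}\label{lem:circuit}
Let $K\le\sqrt n$ be a power of two.
There is a random circuit, whose distribution depends only on $(n,d,K)$, with the following properties.
\begin{enumerate}
\item[(a)] It has at most $\poly(d)\,n/K$ gates and $\poly(d)\,n$ wires, and a fixed depth of at most $\poly(d)$.
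\item[(b)] Every gate has $\mu_g\ge K/(48n)$, the output is a NOR gate of importance $1$, and
\[
\sum_g\mu_g\,(1+\text{fan-in of }g)\le\poly(d)\,K .
\]
\item[(c)] For distinct $x_1,\dots,x_n$, the following holds with probability at least $1-4^{-d}$.
For every labeling, the stored bits can be chosen so that the output on $x_i$ is $\mathbf 1[y_i=1]$ for every $i$ and every $F$ with $\mu(F)\le\alpha$.
\item[(d)] If $K=1$, the circuit can be taken to consist of sources and NOR gates, with fan-in at most $2$ and fan-out at most $\poly(d)$. The stored bits are then the values of constant sources.
\end{enumerate}
\end{lemma}

\begin{proof}
We hash the inputs into tables, encode the rows of each table, build a circuit that reads them, and then bound its errors and its size.

\step{1}{Hashing.}
Let $b=\lceil\log_2n\rceil+3$, so that $8n\le2^b<16n$ and $b\le3d$.
Identify $\{\pm1\}^d$ with $\mathbb F_2^d$, and draw $t=8d+1$ independent uniform linear maps $\mathbb F_2^d\to\mathbb F_2^b$.
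Each map gives addresses in its own table of $2^b$ bits.
A cell addressed by exactly one $x_i$ stores $\mathbf 1[y_i=1]$, and all other cells store $0$.

In each table, a fixed $x$ shares its cell with some $x_i\ne x$ with probability at most $1/8$.
By Hoeffding's inequality,
\begin{equation}\label{eq:hash}
\Pr[\text{this happens in more than half of the tables}]\le e^{-9t/32}\le8^{-d}.
\end{equation}
So with probability at least $1-4^{-d}$, for every labeling and every $i$, the majority of the $t$ cells addressed by $x_i$ is $\mathbf 1[y_i=1]$.

\step{2}{Encoding.}
View each table as $K$ rows of length $2^H$, where $H=b-\log_2K$.
We define codes $\mathcal E_j:\{0,1\}^{2^j}\to\{0,1\}^{M_j}$, nested in the manner of \citet{km}.
Let $\mathcal E_0$ be the identity, with $M_0=1$.
For a word with halves $u_0,u_1$, form the string $(\mathcal E_{j-1}(u_0),\mathcal E_{j-1}(u_1))$ of length $M=2M_{j-1}$.
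If $M\ge q$, append the parity of each block from Lemma \ref{lem:repair}, and otherwise append nothing.
The result is $\mathcal E_j(u_0,u_1)$.
At most $2\cdot73M/q=M/(3d)$ bits are appended, so
\[
2M_{j-1}\le M_j\le4M_{j-1},\qquad M_H\le2^H\Big(1+\frac1{3d}\Big)^{H}\le\frac{48n}{K}.
\]

\step{3}{The circuit.}
The following parts are built separately for each table.

One module computes the $\log_2K$ address bits that name the row.
The next layer has $K$ \emph{row gates}.
The gate for a row is the NOR of the rails that signal disagreement with its name; for $K=1$ it is the NOR of a constant $0$.
All these gates have importance $1$.

The next layer has $2M_H$ selectors of importance $1/M_H$, each wired to all $K$ row gates.
They store the encoded rows, and so they output both rails of $\mathcal E_H$ of the addressed row.
Call this the word at level $H$.

For $j=H,\dots,1$, the word at level $j-1$ is computed from the word at level $j$ by $M_{j-1}$ modules with no gates in common.
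Module $i$ does three things.
\begin{enumerate}
\item It \emph{repairs} the two positions $v=i$ and $v=M_{j-1}+i$.
Each of the $73$ blocks of $v$ gives an estimate, namely the sum modulo $2$ of its parity bit and its other positions.
The repaired bit is the majority of these estimates.
If there are no parity bits, the module just reads position $v$.
\item It computes the next address bit from its own sources, copied forward from layer $1$.
\item It outputs the repaired bit selected by this address bit.
\end{enumerate}
Every gate of these modules, including their sources and copies, has importance $1/M_{j-1}$.
We pad with copies so that all modules of a level end in the same predetermined layer.
Without faults, the word at level $j$ is the encoding under $\mathcal E_j$ of the addressed segment of length $2^j$.
In particular, the word at level $0$ is the addressed cell.

A final module, with gates of importance $1$, takes the majority over the $t$ tables.
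Its positive rail is the output.

\step{4}{Errors.}
Let $\mu(F)\le\alpha$.
No gate of importance $1$ is faulty.
We claim that, in each table, at most $2\alpha M_j$ entries of the word at level $j$ are not known.
At level $H$ the row gates are correct and at most $\alpha M_H$ selectors are faulty, so the claim holds.

Assume the claim at level $j$, let $r$ be the number of entries that are not known, and put $M=2M_{j-1}$.
If $M<q$, then $r\le2\alpha q<1$, so all entries are known and we call no position lost.
Otherwise mark the positions that are not known and the blocks whose parity bits are not known.
Since $r\le8\alpha M_{j-1}=\beta M/2$, Lemma \ref{lem:repair} shows that at most $\alpha M_{j-1}$ positions are lost.

For a position that is not lost, more than half of the estimates are known, and these all equal the true bit.
A module therefore has a known output unless it contains a faulty gate or one of its two positions is lost.
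At most $\alpha M_{j-1}$ modules are of each kind, which proves the claim at level $j-1$.
As $2\alpha M_0<1$, the word at level $0$ is known.
Together with step 1, this proves (c).

\step{5}{Size.}
There are at most $3d$ levels, so the depth is $\poly(d)$, and each module has $\poly(d)$ gates and wires, including its copies.
Each table has $K\le n/K$ row gates of fan-in at most $3d$, $2M_H$ selectors of fan-in $K$, and $\sum_{j<H}M_j\le M_H$ modules in its levels.
This proves (a).
In the sum in (b), the row gates of a table contribute at most $K(1+3d)$, its selectors contribute $2(1+K)$, and each level and each remaining module contributes $\poly(d)$.
This proves (b).

For (d), remove the row gates and their inputs.
Replace each selector by its own constant source and a chain of copies, all of importance $1/M_H$.
Step 4 is unchanged.
An entry of a word is read only by modules that repair a position in one of its blocks, and there are at most $73q$ of these.
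So every fan-out is at most $\poly(d)$.
\end{proof}

\subsection{Simulation by a ReLU network}\label{app:sim}

Let $K$ be the largest power of two with $K\le n/m$, and take the circuit of Lemma \ref{lem:circuit}.
Use one neuron for each gate and one connection for each wire, and connect each source to the coordinate it reads.
Since $n/K<2m$, the size bounds follow from (a).
Put
\begin{equation}\label{eq:tau}
\tau^2=8(d+1)\rho^2/\alpha,\qquad w_g=\tau\sqrt{\mu_g}.
\end{equation}
As $\rho^2\ge m$ and $\mu_g\ge1/(96m)$, we have $w_g\ge8$.
Writing $h_u\ge0$ for the values of the in-neighbors, define
\[
z_g=\begin{cases}
\pm w_g\ \text{ or }\ \pm w_g\cdot(\text{a coordinate of }x)&\text{for a source},\\
w_g\big(1-\sum_uh_u\big)&\text{for a NOR gate},\\
w_g\sum_u\pm h_u&\text{for a selector}.
\end{cases}
\]
A source has the sign that makes $z_g$ positive exactly when its value is $1$.
A selector has sign $+$ on the wires whose stored bit is $1$.
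By (b), $\|\theta\|^2\le\tau^2\poly(d)K\le\poly(d)\,\rho^2n/m$, as required.

Let $\|\epsilon\|\le\rho$.
Call neuron $g$ \emph{healthy} if $\|\epsilon_g\|\le w_g/(2\sqrt{d+1})$, and let $F$ be the set of the other neurons.
Then
\begin{equation}\label{eq:budget}
\mu(F)=\sum_{g\in F}\frac{w_g^2}{\tau^2}\le\frac{4(d+1)\rho^2}{\tau^2}=\frac\alpha2 .
\end{equation}
Evaluate the circuit with faults $F$.
We claim that in the perturbed network
\begin{equation}\label{eq:inv}
\text{value }1\ \Longrightarrow\ z_g\ge w_g/2\ge4,
\qquad
\text{value }0\ \Longrightarrow\ z_g\le-w_g/2 .
\end{equation}
We use induction over the layers.
Only healthy neurons need to be checked, and each of their parameters has moved by at most $w_g/2$.
\begin{itemize}
\item The pre-activation of a source moves by at most $\|\epsilon_g\|\sqrt{d+1}\le w_g/2$. This holds even if it is connected to all $d$ coordinates.
\item If all inputs of a NOR gate have value $0$, then all $h_u=0$, and $z_g$ is the bias, which is at least $w_g/2$.
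If some input has value $1$, then some $h_u\ge4$.
All weights are at most $-w_g/2$ and all $h_u\ge0$, so $z_g\le3w_g/2-2w_g$.
\item If a selector has a value other than $*$, then one $h_u\ge4$ and the rest vanish.
So $z_g$ has the stored sign, and $|z_g|\ge2w_g-w_g/2$.
\end{itemize}
This proves (\ref{eq:inv}).
The output gate has importance $1$, so (c) gives $y_if_{\theta+\epsilon}(x_i)\ge\tau/2\ge\rho$ for all $i$. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}

Fix a circuit from Lemma \ref{lem:circuit}(d) for which the conclusion of (c) holds on the given inputs.
Delete the gates with no path to the output.
The circuit has at most $\poly(d)\,n$ wires, and its depth, degrees and total importance are at most $\poly(d)$, as is $1/\alpha$.
Its wiring does not depend on the labels.
In steps 1 and 2, the exponents in $\poly(d)$ do not depend on the integer $C$, which we choose last.

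Put $p=k/m$ and $T=2d+3$.
For large $C$ we have $T\le k$ and $k^T\ge k^32^d\ge km$.

\step{1}{Random routing.}
Assign circuit layer $\ell$ to network layer $1+(\ell-1)T$, which determines $L$.
Place each gate at an independent uniform neuron of its layer.
For the output gate, imagine $m$ neurons in the last layer and keep only the chosen one.
This does not change the distribution of the mask.

For a wire, let $Z$ be the number of paths in the mask between the neurons of its two gates.
Then $\E Z=m^{T-1}p^T$.
If $Z\ge\E Z/2$, \emph{route} the wire along a uniformly random such path, independently of the other wires.

Two routed wires between the same circuit layers \emph{conflict} in either of two cases:
\begin{itemize}
\item their paths meet, other than at an end where the wires have the same gate;
\item the mask has an edge from one path to the other that belongs to neither path.
\end{itemize}
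A wire is \emph{clean} if it is routed and has no conflict.
A gate is \emph{intact} if all its incoming and outgoing wires are clean.

\step{2}{Almost all importance lies on intact gates.}
Let $I_0\subseteq\{0,T\}$.
Take two uniform sequences in $[m]^{\{0,\dots,T\}}$ that are forced to agree on $I_0$ and are otherwise independent.
Let $I$ be the set of indices where they agree.
The number of edges they share is the number $c(I)$ of consecutive pairs in $I$.
Define
\[
\Phi(I_0)=\E\big[p^{-c(I)}\mathbf 1[I\ne I_0]\big]\le\sum_{I\supsetneq I_0}m^{-|I\setminus I_0|}\,p^{-c(I)} .
\]
Each term factors over the maximal runs of consecutive indices in $I$.
A run with $r$ edges contributes $k^{-r}/m$ if it contains no element of $I_0$, and $k^{-r}$ if it contains one.
A run containing both elements is the whole index set, and contributes $mk^{-T}\le1/k$.
Summing over the positions and lengths of the runs, and removing the term $I=I_0$, gives
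\begin{align*}
\Phi(\emptyset)&\le(1+2/m)^{T+1}-1=O(T/m),\\
\Phi(I_0)&\le(1-1/k)^{-2}(1+2/m)^{T+1}+1/k-1=O(1/k).
\end{align*}
Since $\E Z^2/(\E Z)^2\le1+\Phi(\{0,T\})$, Chebyshev's inequality shows that a wire is unrouted with probability $O(1/k)$.

Next take two distinct wires between the same layers, and let $I_0$ be the set of ends at which they have the same gate.
Given the mask and the placement, each wire takes any particular available path with probability at most $2/\E Z$.
A given pair of sequences is present in the mask with probability $p^{2T-c(I)}$.
If $I=I_0$, a conflict also requires one of at most $2T$ further edges.
Summing over the $m^{2(T-1)}$ choices of interior neurons and averaging over the placement, we obtain
\[
\Pr[\text{conflict}]\le\frac{4m^{2(T-1)}p^{2T}}{(\E Z)^2}\big(\Phi(I_0)+2Tp\big)=4\Phi(I_0)+8Tp .
\]
As $p=1/(kn)$, this is $O(T/k)$ for wires with a common gate and $O(T/(kn))$ for the others.
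Each wire has $\poly(d)$ partners of the first kind and $\poly(d)\,n$ of the second.
So it fails to be clean with probability at most $\poly(d)/k$.

The expected importance of the gates that are not intact is therefore at most $\poly(d)/k$.
For large $C$, Markov's inequality bounds this importance by $\alpha/2$ with probability at least $1-1/(2d)$.
By a Chernoff bound, all in-degrees after the first layer are at most $2k$, except with probability $mLe^{-k/3}\le1/(2d)$.
Fix an outcome in which both events hold.
The network then has at most $m(d+1)+mL(2k+1)\le d^{C'}n$ parameters.

\step{3}{Weights.}
Let $U$ consist of the output neuron and of all neurons that lie on a chosen path at a position other than its last.
The \emph{territory} of an intact gate consists of its own neuron, the interior neurons of its incoming paths, and all neurons outside $U$ that are in-neighbors of these.
It has at most $2T(2k+1)$ elements.
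With $\tau$ as in (\ref{eq:tau}), put
\[
w_v^2=\tau^2\sum_{g\text{ intact}:\ v\in\text{territory of }g}\mu_g .
\]
Since $\rho^2\ge n$, we have $w_v\ge8$ on every territory.

After the first layer, set $z_v=w_v(1-\sum_uh_u)$ for $v\in U$ and $z_v=w_v(-1-\sum_uh_u)$ for $v\notin U$.
The sums run over all in-neighbors in the mask.
In the first layer, set $z_v=-w_v$ for $v\notin U$.
A first-layer neuron in $U$ implements, with scale $w_v$, a source whose chosen path starts there.
If an intact source is placed there, it is the only candidate, because its outgoing wires are clean.
Each neuron has at most $2k+1$ nonzero parameters, so
\[
\|\theta\|^2\le2T(2k+1)^2\tau^2\sum_g\mu_g\le d^{2C'}\rho^2 .
\]

\step{4}{Correctness.}
Let $\|\epsilon\|\le\rho$, and define healthy neurons as in Appendix \ref{app:sim}.
Let $F$ contain the gates that are not intact and those whose territory has an unhealthy neuron.
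As in (\ref{eq:budget}),
\[
\mu(F)\le\alpha/2+\sum_{v\text{ unhealthy}}w_v^2/\tau^2\le\alpha .
\]

Consider a gate $g\notin F$.
Its neuron lies in $U$, because $g$ is the output or has a clean outgoing wire.
The neurons of its territory outside $U$ are healthy.
Their pre-activations are negative whatever the earlier neurons do, so they output $0$.

Every neuron of $U$ that feeds one of the incoming paths of $g$ lies on a chosen path between the same two circuit layers.
Since the incoming wires are clean, an interior neuron of such a path has only its predecessor as an in-neighbor in $U$.
For the same reason, the in-neighbors in $U$ of the neuron of $g$ are exactly the last interior neurons of these paths.

The NOR case of (\ref{eq:inv}) now shows that each incoming path acts as $T-1$ negations, an even number, and that the neuron of $g$ acts as a NOR gate.
The source case of (\ref{eq:inv}) applies in the first layer.
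By induction, the neuron of every gate with value $1$ has pre-activation at least $4$, and that of every gate with value $0$ has negative pre-activation.
Lemma \ref{lem:circuit}(c) gives $\err_\rho(\theta)=0$. \qed

\section{Proof of Proposition \ref{prop:dense}}\label{app:dense}

Let $\gamma_0$ be the claimed bound.
We may assume $\gamma_0\le1$, because $\rho\ge\|\theta\|$ allows $\epsilon=-\theta$ and forces $\err_\rho(\theta)=1$.
Put
\[
R=\frac\rho{\gamma_0},\qquad\lambda=\frac{16L}{\delta\rho^2},\qquad\bar N=\lambda R^2+2,\qquad s^2=\frac{\delta\rho^2}{16\bar N},\qquad J=\frac{10R^2}{s^2}\le\frac{2880\,L}{\delta^2\gamma_0^4}.
\]
For large $C$ we have $\bar N\le J\le n$.
By (\ref{eq:count}), the class $\mathcal H=\mathcal H(5n,J,\Lambda,s)$ with $\Lambda^2=5n(n+d+2)$ satisfies the hypothesis of Lemma \ref{lem:finite}.

Suppose that a network with $N$ neurons has $\|\theta\|\le R$ and $\err_\rho(\theta)\le\kappa-\delta$.
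Write $\theta_{ju}$ for the weight from node $u$ to neuron $j$.
For a hidden neuron $u$, let $p_u=\min\{1,\lambda\sum_j\theta_{ju}^2+1/N\}$.
For the inputs, the constant and the output, let $p_u=1$.
The sum of $p_u$ over the neurons is at most $\bar N$.
Draw independent Bernoulli$(p_u)$ variables $\xi_u$, round independently, and set
\[
\theta'_{ju}=\frac{\xi_u}{p_u}\sqrt{p_jp_u}\;\omega_{ju},
\qquad
\omega_{ju}=\Big[\frac{\theta_{ju}}{\sqrt{p_jp_u}}\Big]_s .
\]
For fixed $j$, these entries are independent, with means $\theta_{ju}$ and variances at most $\theta_{ju}^2(1/p_u-1)+s^2p_j$.

Apply Lemma \ref{lem:proj} to one input.
All neurons $j$ of a layer receive the same vector $a$, which is where full connectivity is used.
This vector is independent of the entries $\theta'_{ju}$ of that layer.
Summing over the layer gives
\[
\E\Big[\sum_j\|\epsilon_j\|^2\,\Big|\,a\Big]
=\sum_u\frac{a_u^2}{\|a\|^2}\sum_j\operatorname{Var}(\theta'_{ju})
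\le\frac1\lambda+s^2\sum_jp_j .
\]
Hence $\E\|\epsilon\|^2\le L/\lambda+s^2\bar N=\delta\rho^2/8$.
As in Appendix \ref{app:law}, $f_{\theta'}$ has training error at most $\kappa-\delta/2$ with probability at least $3/4$.

Delete the neurons with $\xi_j=0$, and use the homogeneity of ReLU to divide the value of each remaining neuron $j$ by $\sqrt{p_j}$.
The resulting network computes $f_{\theta'}$ and has weights $\omega_{ju}\in s\Z$.
Connection $(j,u)$ survives with probability $p_jp_u$.
So, in expectation, this network has at most $\bar N\le n$ neurons, at most $2R^2/s^2=J/5$ nonzero weights, and squared norm at most $R^2+s^2\bar N(\bar N+d+1)\le s^2\Lambda^2/5$.
By Markov's inequality, $f_{\theta'}\in\mathcal H$ with probability at least $2/5$.

Since $3/4+2/5>1$, some member of $\mathcal H$ has training error at most $\kappa-\delta/2$.
Lemma \ref{lem:finite} completes the proof. \qed

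\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

We use two published results.
\begin{description}
\item[Sign patterns] \citep{warren,gj}.
A list of $r$ real polynomials of degree at most $2$ in $v\le r$ variables takes at most $(16er/v)^v$ sign patterns in $\{-,0,+\}^r$.
\item[PAC-Bayes] \citep{maurer}.
Fix a prior $\pi_0$ and a loss with values in $[0,1]$, and let $n\ge8$.
With probability at least $1-\zeta$, for every posterior $\pi$, the $\pi$-averaged population loss exceeds the $\pi$-averaged training loss by at most $\sqrt{(\mathrm{KL}(\pi\|\pi_0)+\log(2\sqrt n/\zeta))/(2n)}$.
\end{description}

Let $S_j$ be the set of nodes that feed neuron $j$, including the constant node.
Define
\[
\mathcal T=\big\{v=(c_ja_{S_j})_{j\le N}:\ c\in\R^N,\ a\in\R^\nu,\ \|v\|\le1\big\},
\qquad
\|G\|_{\mathcal T}=\sup_{v\in\mathcal T}\langle G,v\rangle .
\]
The set $\mathcal T\subset\R^P$ is symmetric.
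For a single input, the vector $\epsilon$ of Lemma \ref{lem:proj} has the form $(c_ja_{S_j})_j$ and satisfies $\|\epsilon\|^2=\langle\theta'-\theta,\epsilon\rangle$.
Hence
\begin{equation}\label{eq:semi}
\text{for all }\theta,\theta',x\text{ there is }\epsilon\text{ with }\|\epsilon\|\le\|\theta'-\theta\|_{\mathcal T}\text{ and }f_{\theta+\epsilon}(x)=f_{\theta'}(x).
\end{equation}

\begin{lemma}\label{lem:gauss}
If $G\sim\mathcal N(0,s^2I_P)$, then $\|G\|_{\mathcal T}\le C's\sqrt{\nu\log(\nu n)}$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Consider the polynomials $c_ja_u-i/P$, for $u\in S_j$ and integers $|i|\le P$.
Since $P\le\nu^2$, there are at most $3\nu^4$ of them, in at most $2\nu$ variables.
So they take at most $\nu^{O(\nu)}$ sign patterns.
Two points of $\mathcal T$ that arise from the same pattern differ by at most $1/P$ in each coordinate, and hence by at most $1$ in $\ell_1$ norm.
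Choosing one point for each pattern that occurs gives $\mathcal T_0\subset\mathcal T$ with $|\mathcal T_0|\le\nu^{O(\nu)}$ and
\[
\|G\|_{\mathcal T}\le\max_{v\in\mathcal T_0}\langle G,v\rangle+\|G\|_\infty .
\]
Both terms are maxima of at most $\nu^{O(\nu)}$ centered Gaussians of variance at most $s^2$.
A union bound finishes the proof.
\end{proof}

Choose $s$ so that the bound of Lemma \ref{lem:gauss} equals $\rho/2$.
For an example $(x,y)$, write $\ell_r(\theta)=\max_{\|\epsilon\|\le r}\mathbf 1[yf_{\theta+\epsilon}(x)\le0]$, which is measurable because $\sigma$ is continuous.
If $\|G\|_{\mathcal T}\le\rho/2$, then for every example
\[
\ell_0(\theta)\le\ell_{\rho/2}(\theta+G)\le\ell_\rho(\theta).
\]
The first inequality is (\ref{eq:semi}) for the pair $(\theta+G,\theta)$.
The second is (\ref{eq:semi}) for the pairs $(\theta+\epsilon',\theta+\epsilon'+G)$ with $\|\epsilon'\|\le\rho/2$.

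Apply the PAC-Bayes bound to the loss $\ell_{\rho/2}$, with $\pi_0=\mathcal N(0,s^2I)$ and $\pi=\mathcal N(\theta,s^2I)$.
The averaged population loss is at least $\Pr[yf_\theta(x)\le0]-1/n$, and the averaged training loss is at most $\err_\rho(\theta)+1/n$.
Finally,
\[
\mathrm{KL}(\pi\|\pi_0)=\frac{\|\theta\|^2}{2s^2}=O\Big(\nu\log(\nu n)\frac{\|\theta\|^2}{\rho^2}\Big),
\]
which gives the theorem. \qed

\section{Proof of Corollary \ref{cor:window}}\label{app:window}

Take two networks from Theorem \ref{thm:sparse} with the same $m$.
The first is built for $n$ points in dimension $d$.
The second reads the first $\log_2Q$ coordinates and is built for all $Q$ of their patterns.
Add a new output neuron connected to the last neuron of each.
The result has $\tO(m)$ neurons and $\tO(n)$ parameters.

This architecture can simulate either network.
Let $\tau\ge2\rho$ be the scale (\ref{eq:tau}) of the chosen one, and let $h$ be the value of its last neuron.
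Give the new output the pre-activation $\tau(h-1)$.
In the other network, set all parameters of the last neuron to $-\tau$ and all remaining parameters to $0$.
Under any perturbation of norm at most $\rho$, that last neuron outputs $0$.
By (\ref{eq:inv}), on the training inputs $h\ge4$ or $h=0$ according to the label, so the new output has the correct sign.
The squared norm grows by at most $\poly(d)\rho^2$.

\medskip\noindent(i)
The inputs are distinct with probability at least $1-1/n$.
Simulating the first network gives zero SAM error at relative radius $\tOm(\sqrt{m/n})$.
By (\ref{eq:hash}), a fixed point outside the sample is classified as $+1$ with probability at most $8^{-d}$.
By Markov's inequality, with probability $1-o(1)$ the network predicts $-1$ on a fraction $1-o(1)$ of the cube.
With probability $1-o(1)$, the target is $+1$ on a fraction at least $1/2-o(1)$ of the cube.

\medskip\noindent(ii)
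Simulating the second network gives zero SAM error at a relative radius of at least $\gamma^\star=d^{-C}\sqrt{m/Q}$.
Conditionally on the target and the architecture, the examples are i.i.d.
Theorem \ref{thm:gen} with $\zeta=1/n$ bounds the test error of every such $\theta$ by $\tO(\sqrt{m/n}/\gamma^\star)=\tO(\sqrt{Q/n})$.

\medskip\noindent(iii)
Since $n\ge Q$, each of the $Q$ patterns is absent from the sample with probability at most $1/e$, and these events are negatively correlated.
By Chebyshev's inequality, at least $Q/2$ patterns occur with probability $1-o(1)$.
Condition on the inputs, and keep one example for each pattern that occurs.
Their labels are independent and uniform.
Theorem \ref{thm:law} with $B=1$ and $\kappa=\delta=1/2$, applied to these examples, gives $\rho/\|\theta\|=\tO(\sqrt{m/Q})$. \qed

\end{document}
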